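# Implicit Manifold-valued Diffusions on Curves: a Sharp Threshold at Degree $N^{1/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit manifold-valued diffusion (IMD) is a stochastic differential equation whose drift and covariance are those of a random walk on a proximity graph, read off at the nearest data point. We ask how many neighbours this equation needs in order to recover Brownian motion, and answer the question for closed curves. Given $N$ uniform samples and a graph of degree of order $k$, the IMD converges to Brownian motion exactly when $k/N^{1/4}\to\infty$. At $k\asymp N^{1/4}$ the sampling noise survives, and the limit is a Brox diffusion with an explicit disorder strength. Below this scale the IMD freezes. It visits on the order of $k^4\log^2(N/k^4)$ samples, and its rescaled position follows the Kesten–Golosov law. The graph walk, which has the same drift and covariance at every sample, converges as soon as $k\gg\log N$. These results hold for every smooth closed curve in any ambient dimension. The exponent is the same for the hard cutoff and for smooth compactly supported kernels.

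## 1 Introduction

Simulating a diffusion on a manifold usually requires charts or projections, which a point cloud does not provide. Kawasaki-Borruat, Grotehans, Vandergheynst and Gosztolai [1] proposed a construction that needs neither. They apply a graph Laplacian and its carré-du-champ (CDC) to the coordinate functions, obtaining a vector $\ell_i$ and a matrix $\Gamma_i$ at each sample $x_i\in\mathbb R^n$. Their IMD is the solution of

$$dX_t=\ell_{i(X_t)}\,dt+\Gamma_{i(X_t)}^{1/2}\,dW_t,\tag{1}$$

where $x_{i(x)}$ is the sample nearest to $x$.

Eq. (1) keeps only the first two moments of the jumps of the graph walk. On a sparse graph these moments are very noisy, and the drift diverges as $N\to\infty$. The walk tolerates this noise because it is reversible with an almost uniform invariant law. Eq. (1) does not inherit that property. *How many neighbours does the equation need, as opposed to the graph?*

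We settle this for closed curves, the data manifolds of periodic phenomena. Our contributions are the following.

- **A sharp threshold.** The IMD converges to Brownian motion if $k\gg N^{1/4}$, and not otherwise. Pointwise consistency of the drift would require $k\gg N^{2/3}$.
- **The limits at and below the threshold.** We obtain a Brox diffusion at the threshold and Sinai localization below it, with exact constants. The logarithmic degrees used in [1] lie in the localized regime.
- **The source of the error.** The linear and quadratic effects of sampling noise cancel. What remains is a cubic term and a term created by the nearest-neighbour lookup. A continuous kernel removes the second, but no admissible kernel removes the first.

## 2 Related Works

**IMDs and diffusion geometry.** The use of the CDC to recover geometry from data is developed in [2]. Theorem 2 of [1] deduces convergence of Eq. (1) from convergence of the graph Laplacian, with sampling rates given for dimension at least two. Our Theorem 1 and Proposition 2 show that on curves the walk can converge while the equation does not.

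**Limits of graph Laplacians.** In dimension $d$ with bandwidth $\epsilon$, pointwise consistency holds when $N\epsilon^{d+2}\gg\log N$ [3]. Ting, Huang and Jordan [4] obtain such limits through the drift and covariance of the walk. On curves this approach is restricted to $k\gg N^{2/3}$. Eigenvalue convergence extends to nearly logarithmic degrees [5, 6], and semigroup approximation is studied in [7]. These works concern graph operators and do not treat Eq. (1).

**Diffusions in random environments.** Localization in one dimension is due to Sinai [8] and, for diffusions, Brox [9]. The limit law was found by Kesten [10] and Golosov [11]. Walks in weak i.i.d. environments converge to the Brox diffusion [12, 13]. We borrow the scale-function and valley arguments of this literature. Here the environment is correlated, its leading terms cancel, and the process is not one-dimensional, since it leaves the curve.

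**Moment matching.** It is known in physics that replacing a jump process by a diffusion with the same two moments can distort barrier heights [14]. The first of our two cancellations is the familiar fact that the mean shift is a gradient [15].

## 3 Background on diffusions on curves

### 3.1 The data-driven equation

Let $\gamma:\mathbb R/\mathbb Z\to\mathbb R^n$ be a smooth embedded curve parametrized by arc length. Let $x_i=\gamma(\theta_i)$, with $\theta_1,\dots,\theta_N$ independent and uniform. We call a kernel $\eta\ge0$ *admissible* if it is $C^2$ on $[0,1]$, vanishes on $(1,\infty)$, and has $\eta(0)>0$. We normalize it by $\int u^2\eta(|u|)\,du=1$. The unweighted graph corresponds to $\eta=\frac32\mathbf 1_{[0,1]}$.

Put $\omega_{ij}=\eta(|x_i-x_j|/\epsilon)$, $\mu_i=\sum_j\omega_{ij}$ and $c_\eta=\int\eta(|u|)\,du$. The graph walk jumps from $x_i$ to $x_j$ at rate $q_{ij}=c_\eta\omega_{ij}/(\epsilon^2\mu_i)$. Its drift and CDC are

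$$\ell_i=\sum_jq_{ij}(x_j-x_i),\qquad \Gamma_i=\sum_jq_{ij}(x_j-x_i)(x_j-x_i)^\top .$$

The bandwidth $\epsilon=\epsilon(N)\to0$ is deterministic. We write

$$k=N\epsilon,\qquad \lambda=\sqrt N/k^2,$$

and assume $k\ge\log N$ throughout. A typical sample has about $2k$ neighbours.

We start Eq. (1) at any point of the curve within arc length $\epsilon$ of $\gamma(0)$, for instance the nearest sample. The coefficients are discontinuous, so we specify the solution. Let $\mathcal O$ be the open set of points that have either one nearest sample, or exactly two, $x_i$ and $x_j$, with $\Gamma_i(x_i-x_j)\ne0$ and $\Gamma_j(x_i-x_j)\neq0$.

Near a point of the second kind, the component of $X$ along $x_i-x_j$ solves a scalar equation with two-valued coefficients and nonzero noise. It has a unique strong solution [16], and the other components follow by integration. Hence Eq. (1) has a unique solution until it leaves $\mathcal O$, where we stop it. The proofs show that the probability of stopping before a fixed time tends to zero.

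### 3.2 Diffusions in a Brownian potential

Let $\Phi$ be continuous on $[0,1]$ with $\Phi(0)=0$, and extend it by $\Phi(\theta+1)=\Phi(\theta)+\Phi(1)$. The formal equation $d\Theta=\frac12\Phi'(\Theta)\,dt+dW$ is defined through its scale function:

$$s(\theta)=\int_0^\theta e^{-\Phi},\qquad \Theta^\Phi=s^{-1}(Y),\qquad dY=s'(s^{-1}(Y))\,dW,\quad Y_0=0.\tag{2}$$

The coefficient of the last equation is continuous, positive and of linear growth, so its solution is global and unique in law. When $\Phi$ is a multiple of a Brownian path, $\Theta^\Phi$ modulo $1$ is the *Brox diffusion* on the circle.

Let $V$ be a standard two-sided Brownian motion. We use its *valley of depth one around the origin* [9, 17]. Almost surely this is a triple $p<\mathsf m<q$, with $p<0<q$ and $\mathsf m\ne0$, such that:

- **(V1)** $\mathsf m$ is the unique minimizer of $V$ on $[p,q]$. The unique maximizers on $[p,\mathsf m]$ and $[\mathsf m,q]$ are $p$ and $q$.
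- **(V2)** $\min(V(p),V(q))>V(\mathsf m)+1$.
- **(V3)** The maximum of $V(y)-V(r)$, over $r\in[p,q]$ and $y$ between $\mathsf m$ and $r$, is less than $1$.

The bottom $\mathsf m$ has the Kesten–Golosov density [10, 11]

$$\frac2\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}\,e^{-(2j+1)^2\pi^2|y|/8}.$$

## 4 The threshold

Let $\phi_a(u)=u^a\eta(|u|)$ and $c_{ab}(x)=\int\phi_a(u)\phi_b(u-x)\,du$ for $a,b\in\{1,2\}$. Define

$$\sigma^2=2\eta(1)^2+8\int_{\mathbb R}c_{22}\,\big(c_{11}c_{22}-2c_{12}^2\big)\,dx.\tag{3}$$

**Proposition 1.** *The integral in Eq. (3) is strictly positive for every admissible kernel. For the unweighted graph, $\sigma^2=\frac92+\frac{27}{35}=\frac{369}{70}$.*

*Proof.* See Appendix C.1.

Fix $T>0$. Let $\mathbf P_N$ be the law of $(X_t)_{t\le T}$ given the samples. It is a random probability measure on $C([0,T],\mathbb R^n)$. Let $\theta_t\in\mathbb R$ be the continuous arc-length coordinate of the point of the curve closest to $X_t$.

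**Theorem 1.** *For every curve and admissible kernel as above, the following hold as $N\to\infty$.*

*(i) If $\lambda\to0$, then $\mathbf P_N$ converges in probability to the law of Brownian motion on the curve started at $\gamma(0)$.*

*(ii) If $\lambda\to\lambda_\infty\in(0,\infty)$, then $\mathbf P_N$ converges in distribution to the conditional law of $\gamma(\Theta^{\sigma\lambda_\infty V})$ given $V$.*

*(iii) If $\lambda\to\infty$, then $\sup_{t\le T}|X_t-\gamma(0)|\to0$ in probability. More precisely, let*

$$w=\frac{4k^4}{\sigma^2N}\log^2\frac N{k^4}.$$

*Then $\sup_{t\le T}|\theta_t|/w$ is tight, and the occupation measure $\frac1T\int_0^T\delta_{\theta_t/w}\,dt$ converges in distribution to $\delta_{\mathsf m}$.*

*Proof.* See Appendix B.

Passing to subsequences shows that $\mathbf P_N$ converges to the Brownian law if and only if $k/N^{1/4}\to\infty$.

The failure is not caused by the graph. The next statement is of a standard type, and we include it for comparison.

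**Proposition 2.** *If $k/\log N\to\infty$, the graph walk started from its invariant law converges in law to stationary Brownian motion on the curve, in probability over the samples.*

*Proof.* See Appendix C.2.

**Remark 1.** With $\Phi=\sigma\lambda_\infty V$, the limit in (ii) has invariant density proportional to $e^{\Phi(\theta)}\int_\theta^{\theta+1}e^{-\Phi}$. Since $\Phi(1)\ne0$ almost surely, it also carries a current around the curve. A reversible walk on uniform data thus produces a limiting IMD that is neither reversible nor uniform.

## 5 The effective potential

A scalar diffusion with drift $b$ and variance $a$ is governed by the primitive of $2b/a$. We now define this primitive for the IMD, measuring length in units of $\epsilon$. For a locally finite set $\mathcal P\subset\mathbb R$, let

$$A(x)=\frac1k\sum_{y\in\mathcal P}\phi_1(y-x),\qquad B(x)=\frac1k\sum_{y\in\mathcal P}\phi_2(y-x)-1,\qquad F=2A\,\chi(B).$$

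Here $\chi$ is a fixed smooth, compactly supported function with $\chi(b)=1/(1+b)$ for $|b|\le\frac12$. Let $\mathrm{nn}(x)$ be the point of $\mathcal P$ nearest to $x$. Taking $\mathcal P=\epsilon^{-1}(\{\theta_1,\dots,\theta_N\}+\mathbb Z)$, define

$$\Phi_N(\theta)=\int_0^{\theta/\epsilon}F(\mathrm{nn}(x))\,dx.\tag{4}$$

When $\lambda\to\infty$ we put $H=4\log\lambda$, so that $w=H^2/(\sigma\lambda)^2$.

**Theorem 2.** *If $\lambda\to\lambda_\infty\in[0,\infty)$, then $\Phi_N\Rightarrow\sigma\lambda_\infty V$ in $C[0,1]$. If $\lambda\to\infty$, then $-\Phi_N(w\,\cdot)/H\Rightarrow V$ uniformly on compact sets.*

*Proof.* See Appendix A.

To see where the exponent comes from, note that $A$ and $B$ have size $k^{-1/2}$ and that

$$F=2A-2AB+2AB^2-\cdots.$$

The curve contains $N/k$ nearly independent windows. The three terms shown would therefore give the thresholds $k=N^{1/2}$, $N^{1/3}$ and $N^{1/4}$. The first two turn out to be derivatives of local, almost constant functions, so they do not accumulate. The third gives the integral in Eq. (3). Evaluating $F$ at $\mathrm{nn}(x)$ instead of $x$ has an effect of the same order, and gives the term $2\eta(1)^2$.

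## 6 Discussion

**Choosing the bandwidth.** For synthetic data, [1, Appendix F] tunes $\epsilon$ to give about $4\log N$ neighbours, which on a curve means $k\approx2\log N$. At a deterministic bandwidth of this size, Theorem 1 shows that the IMD visits only on the order of $\log^6N$ samples in any fixed time. The disorder strength $\sigma\lambda$ is about $0.7$, $3$ and $17$ for $N=10^4$, $10^6$ and $10^8$. Under this rule, the disorder grows as data are added.

**Scope.** The results concern the continuous-time equation with uniform sampling and a single nearest-neighbour lookup. An Euler–Maruyama step that spans many samples averages the environment, and we do not determine how the threshold then depends on the step size. The proof uses scale functions and makes no claim about manifolds of dimension two or more.

## A Proof of Theorem 2

**Proof Outline.** We first take $\mathcal P$ to be a Poisson process of intensity $k$. After removing two exact derivatives, the potential becomes a sum of centred, finitely dependent block variables. We compute their variance, apply a central limit theorem, and return to a sample of fixed size.

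### A.1 Setup

Let $M=1/\epsilon$ if $\lambda$ has a finite limit, and $M=w/\epsilon$ if $\lambda\to\infty$. Thus $M=\lambda^2k^3$ or $M=H^2k^3/\sigma^2$. Since $H\le2\log N\le 2k$, in both cases $M\to\infty$ and $M\le Ck^5$.

Fix $L\ge1$ and call $[-LM,LM]$ the *window*. Let $\mathcal E$ be the event that

$$\big|k^{-1}\#(\mathcal P\cap J)-|J|\big|\le k^{-1/3}\tag{5}$$

for every interval $J$ of length at most $4$ within distance $4$ of the window. Apply Bernstein's inequality to intervals with endpoints on a grid of mesh $k^{-1/3}/8$. This gives

$$\mathbb P(\mathcal E^c)\le CMk\,e^{-ck^{1/3}}\to0,$$

both for the Poisson process and for the actual sample.

On $\mathcal E$, gaps near the window have length at most $k^{-1/3}$. Moreover, for $f$ of bounded variation supported in $[-1,1]$ and $x$ within distance $1$ of the window,

$$k^{-1}\sum_{y\in\mathcal P}f(y-x)=\int f+O(k^{-1/3}).\tag{6}$$

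In particular $A$, $B$ and $F$ are $O(k^{-1/3})$ there.

### A.2 Two cancellations

Since $\phi_1$ is odd, $\bar\phi(u)=\int_u^\infty\phi_1$ is supported in $[-1,1]$. The function $R_1(x)=k^{-1}\sum_y\bar\phi(y-x)$ satisfies $R_1'=A$.

Next let $h(u,v)=\frac12[\phi_1(u)\phi_2(v)+\phi_2(u)\phi_1(v)]$. We have $h(-v,-u)=-h(u,v)$, so the substitution $t\mapsto-t-u-v$ gives $\int_{\mathbb R}h(u+t,v+t)\,dt=0$. It follows that the Lipschitz function

$$\bar h(u,v)=\int_0^\infty h(u+t,v+t)\,dt$$

is supported in $[-1,1]^2$. The function $R_2(x)=k^{-2}\sum_{y,z\in\mathcal P}\bar h(y-x,z-x)$ satisfies $R_2'=A(1+B)$. Therefore

$$F=(4R_1-2R_2)'+G,\qquad G:=2A(\chi(B)-1+B)=2AB^2+O(|A||B|^3).\tag{7}$$

By Eq. (6), applied in each variable, $R_1$ and $R_2$ are constant on the window up to $O(k^{-1/3})$ on $\mathcal E$.

### A.3 Block variables

Let $d_-(x)$ and $d_+(x)$ be the distances from $x$ to the previous and next points of $\mathcal P$, and put $D=(d_+-d_-)/2$. This sawtooth has slope $-1$, and at each point of $\mathcal P$ it jumps by the length of that point's Voronoi cell. It is also the derivative of the continuous function $d_-d_+/2$.

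Almost surely $D$ and $F$ have no common jump. On $\mathcal E$, for $x$ in the window, integration by parts gives

$$\int_0^x\big[F(\mathrm{nn}(y))-F(y)\big]dy=\int_0^xF\,dD+O(k^{-1/3})=-\int_0^xD\,dF+O(k^{-1/3}).$$

Define

$$\xi_j=k^{3/2}\Big(\int_j^{j+1}G\,dx-\int_j^{j+1}D\,dF\Big)$$

if both $[j-1,j]$ and $[j+1,j+2]$ meet $\mathcal P$, and $\xi_j=0$ otherwise. On $\mathcal E$ the variation of $F$ over a unit interval is bounded, so an incomplete block contributes $O(k^{-1/3})$. With Eq. (7) we obtain

$$\int_0^xF(\mathrm{nn}(y))\,dy=k^{-3/2}\sum_{0\le j<\lfloor x\rfloor}\xi_j+O(k^{-1/3}),\tag{8}$$

uniformly for $x\ge0$ in the window, and likewise for $x<0$.

For Poisson $\mathcal P$, the sequence $(\xi_j)$ is stationary. It is $2$-dependent, because $\xi_j$ depends only on $\mathcal P\cap[j-1,j+2]$. Reflection about $j+\frac12$ preserves $B$ and changes the signs of $A$, $F$, $G$ and $D$. It therefore changes the sign of $\xi_j$, and $\mathbb E\xi_j=0$ exactly.

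**Lemma 1.** *For Poisson $\mathcal P$, every moment of $\xi_0$ is bounded as $k\to\infty$, and $\sum_j\mathbb E\xi_0\xi_j\to\sigma^2$.*

*Proof.* Write $O_*(a)$ for a random variable whose $L^r$ norm is at most $C_ra$ for every $r<\infty$. The exceptional case in the definition of $\xi_j$ has probability at most $2e^{-k}$ and does not affect the estimates. Let $\delta=1/\lceil k^{1/3}\rceil$.

*Step 1: regularity of $A$ and $B$.* Let $\tilde N$ be the compensated counting function of $\mathcal P$. Then $A(x)=-k^{-1}\int\tilde N(x+u)\,d\phi_1(u)$, and the same holds for $B$ with $\phi_2$. By the inequalities of Doob and Minkowski, $A$ and $B$ have supremum $O_*(k^{-1/2})$ on a unit interval. On an interval of length $\delta$ their oscillation is $O_*(\delta^{1/2}k^{-1/2})$.

Their derivatives are

$$dA=\frac{\eta(1)}k\sum_{y}(\delta_{y-1}+\delta_{y+1})+A^{\rm c}dx,\qquad dB=\frac{\eta(1)}k\sum_{y}(\delta_{y-1}-\delta_{y+1})+B^{\rm c}dx,$$

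where $\delta_y$ is a Dirac mass. Since $\eta\in C^2[0,1]$, the functions $A^{\rm c}$ and $B^{\rm c}$ have supremum and variation $O_*(1)$ on a unit interval. The largest gap meeting such an interval is $O_*(k^{-1}\log k)$. Integrating $D=(d_-d_+/2)'$ by parts shows that $\int_JDA^{\rm c}$ and $\int_JDB^{\rm c}$ are $O_*(k^{-2}\log^2k)$ whenever $|J|\le1$.

*Step 2: the jumps.* Assemble $\mathcal P$ from independent Poisson processes $\mathcal P_j$ on $\mathbb R$, using $\mathcal P_j$ on $[j,j+1)$. Let $D_j$ be the sawtooth of $\mathcal P_j$. For an interval $J\subset[j,j+1]$, put

$$Z_{j,j\pm1}(J)=\sum_{y\in\mathcal P\cap(J\pm1)}D_j(y\mp1).$$

Given $\mathcal P_j$, this is a Poisson integral. Its mean is $k\int_JD_j=O_*(k^{-1})$, and its $r$-th cumulant is $k\int_JD_j^r=O_*(k^{1-r})$. Hence it is $O_*(k^{-1/2})$.

On $[j,j+1]$, the functions $D$ and $D_j$ differ only before the first point of $\mathcal P$ and after the last. There both are $O_*(k^{-1})$, and the translates of these end pieces by $\pm1$ contain $O_*(1)$ points. Thus

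$$\int_JD\,dA=\frac{\eta(1)}k\big(Z_{j,j+1}(J)+Z_{j,j-1}(J)\big)+O_*(k^{-2}\log^2k)=O_*(k^{-3/2}).\tag{9}$$

In the same way, $\int_JD\,dB=O_*(k^{-3/2})$.

*Step 3: linearization.* The chain rule for functions of bounded variation gives $dF=2\,dA+v_1\,dA+v_2\,dB$. Here $v$ is the gradient of $(a,b)\mapsto2a(\chi(b)-1)$ at $(A,B)$, averaged over the jump segment at a jump.

Cut $[j,j+1]$ into intervals $J$ of length $\delta$. On each of them, $v$ has size $O_*(k^{-1/2})$ and oscillation $O_*(\delta^{1/2}k^{-1/2})$, while $\int_J|D|(|dA|+|dB|)=O_*(\delta k^{-1}\log k)$. Freezing $v$ on each $J$ and using Step 2 gives

$$\int_j^{j+1}D\,(dF-2\,dA)=O_*\big(\delta^{-1}k^{-2}+\delta^{1/2}k^{-3/2}\log k\big).$$

Write $Z_{j,j'}$ for $Z_{j,j'}([j,j+1])$. With Eqs. (7) and (9), we conclude that

$$\xi_j=Q_j-2\eta(1)\sqrt k\,(Z_{j,j+1}+Z_{j,j-1})+O_*(k^{-1/7}),\qquad Q_j=2k^{3/2}\int_j^{j+1}AB^2.\tag{10}$$

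This proves the moment bound. Only finitely many covariances are nonzero, so the remainder does not contribute to their limiting sum.

*Step 4: the cubic term.* The joint cumulants of $\sqrt k(A,B)$ of order three and higher are $O(k^{-1/2})$, and the covariances are the functions $c_{ab}$. Parity gives $c_{21}=-c_{12}$ and $c_{12}(0)=0$. Also $\int c_{11}=(\int\phi_1)^2=0$. Wick's formula yields

$$\sum_j\mathbb EQ_0Q_j\to4\int\big(c_{22}(0)^2c_{11}+2c_{11}c_{22}^2+4c_{12}c_{21}c_{22}\big)=8\int c_{22}(c_{11}c_{22}-2c_{12}^2).$$

*Step 5: the lookup term.* The distances $d_\pm(x)$ are independent exponentials of rate $k$, so $\mathbb ED(x)=0$ and $\mathbb ED(x)^2=1/(2k^2)$. Hence $k\,\mathbb EZ_{0,1}^2\to\frac12$.

Inserting a point at $x+t$ changes the mean of $D(x)$ to $-\operatorname{sgn}(t)e^{-k|t|}/(2k)$. The Mecke formula [18, Theorem 4.1], applied to $\mathcal P_0$ and to $\mathcal P_1$, gives

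$$k\,\mathbb EZ_{0,1}Z_{1,0}=-\frac k4\int_0^1\!\!\int_0^1e^{-2k|t-t'|}\,dt\,dt'\to-\frac14 .$$

Two variables $Z_{j,j'}$ with different unordered index pairs share at most one of the processes $\mathcal P_j$. Given that process they are independent, with means $O_*(k^{-1})$, so their covariance is $O(k^{-2})$. The lookup term in Eq. (10) therefore contributes

$$4\eta(1)^2\big(2\cdot\tfrac12-2\cdot\tfrac14\big)=2\eta(1)^2.$$

*Step 6: the cross term.* Let $\mathcal F$ be generated by the numbers of points in the cells of the grid $\delta\mathbb Z$. Replacing $\phi_a(\cdot-x)$ by its cell averages changes $\sqrt kA(x)$ and $\sqrt kB(x)$ by $O_*(\delta^{1/2})$. So each $Q_j$ is within $O_*(\delta^{1/2})$ of an $\mathcal F$-measurable variable. On the other hand, summing over the cells $J\subset[j,j+1]$,

$$\mathbb E[Z_{j,j\pm1}\mid\mathcal F,\mathcal P_j]=\sum_J\frac{\#(\mathcal P\cap(J\pm1))}{\delta}\int_JD_j=O_*(\delta^{-1}k^{-1}).$$

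Since $\delta^{-1}k^{-1}=o(k^{-1/2})$, the two terms in Eq. (10) are asymptotically uncorrelated. ∎

### A.4 Weak convergence

Consider the centred pairs

$$\big(\xi_j,\ k^{-1/2}(\#(\mathcal P\cap[j,j+1))-k)\big).$$

They form a stationary $2$-dependent array with bounded moments. Over any run of consecutive blocks, the sums of the two coordinates are uncorrelated, because reflection reverses the first and preserves the second.

The central limit theorem for finitely dependent arrays [19] gives convergence of finite-dimensional distributions. The bound $Cr^2$ on the fourth moment of a sum of $r$ consecutive terms gives tightness. Thus the two partial-sum processes, with time scaled by $M$ and size by $\sqrt M$, converge to independent Brownian motions of variances $\sigma^2$ and $1$. The factor $k^{-3/2}\sqrt M$ equals $\lambda$ in the first case and $H/\sigma$ in the second. Eq. (8) now proves Theorem 2 for Poisson points.

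We return to $N$ independent samples. On an arc of length $a<1$, their law has density

$$\frac{\mathbb P(\mathrm{Poi}(N(1-a))=N-r)}{\mathbb P(\mathrm{Poi}(N)=N)}$$

with respect to the Poisson law, where $r$ is the number of points in the arc. By the local limit theorem, this density equals

$$(1-a)^{-1/2}\exp\Big(-\frac{(r-Na)^2}{2N(1-a)}\Big)+o(1),$$

uniformly in $r$ and in $a$ bounded away from $1$.

If $\lambda\to\infty$, the relevant arc shrinks to a point and the density tends to $1$ in $L^1$. This proves the second claim.

Otherwise, on $\mathcal E$ the increments of $\Phi_N$ on a fixed proper arc depend only on the samples in a slightly larger one. In the Poisson model they are asymptotically independent of the normalized count in that arc, so the density does not change their limit. We obtain convergence on $[0,a]$ for every $a<1$, and tightness of the increments on $[\frac12,1]$. Together these give convergence in $C[0,1]$. ∎

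## B Proof of Theorem 1

**Proof Outline.** In tubular coordinates, the motion along the curve is close to a diffusion with potential $\Phi_N$. The normal displacement is small, but it multiplies a divergent drift and cannot be dropped. We absorb it into a family of test functions, which then handles all three regimes.

### B.1 Tubular coordinates

Lift $\gamma$ to $\mathbb R$ and let $\mathbf t=\gamma'$. Choose a parallel orthonormal normal frame, so that $\mathbf n_a'=-\kappa_a\mathbf t$ and $\mathbf t'=\sum_a\kappa_a\mathbf n_a$. The vector $\kappa$ and its derivatives are bounded. Near the curve write

$$x=\gamma(\theta)+\sum_a\nu_a\mathbf n_a(\theta),\qquad g=1-\kappa(\theta)\cdot\nu.$$

Differentiation gives

$$\nabla\theta=\frac{\mathbf t}g,\quad\nabla\nu_a=\mathbf n_a,\quad\nabla^2\nu_a=-\frac{\kappa_a}g\mathbf t\mathbf t^\top,\quad\nabla^2\theta=\frac{\mathbf t'\mathbf t^\top+\mathbf t\mathbf t'^\top}{g^2}+\frac{\kappa'\cdot\nu}{g^3}\mathbf t\mathbf t^\top.\tag{11}$$

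Let $\zeta=\epsilon+k^{-1/3}$, and let $I=[-LM\epsilon,LM\epsilon]$ be the window in arc-length units. Let $\tau$ be the first time that $\theta_t$ reaches $\partial I$ or $|\nu_t|=\sqrt\zeta$. Write $\beta$ for the drift of $\theta_t$ and $\alpha$ for the rate of its quadratic variation.

**Lemma 2.** *There is a step function $\varrho\ge0$, depending on the samples, with $\sup_{\theta\in I}\mathbb E[\varrho(\theta);\mathcal E]\le C\sqrt\zeta$, such that the following holds on $\mathcal E$ for large $N$. Up to time $\tau$ the process stays in $\mathcal O$, and*

$$\alpha=1+O(\sqrt\zeta),\qquad\big|2\beta/\alpha-g\,\Phi_N'(\theta)\big|\le\varrho(\theta).$$

*The drift of $\nu$ is $O(|\nu|+\zeta)$, and $d\langle\theta,\nu\rangle=O(\epsilon)\,dt$, $d\langle\nu\rangle=O(\epsilon^2)\,dt$. Given the samples, $|\nu|$ reaches $\sqrt\zeta$ by time $T\wedge\tau$ with probability $O(\zeta)$.*

*Proof.* *The nearest sample.* For small $|\nu|$, the function $r\mapsto|x-\gamma(r)|^2$ is strictly convex in a fixed neighbourhood of its global minimizer $\theta$. There it equals $|\nu|^2+g(r-\theta)^2+O(|r-\theta|^3)$. Since $\gamma$ is embedded, a nearest sample $x_i$ must be an endpoint of the gap containing $\theta$. In particular $|\theta-\theta_i|\le\epsilon k^{-1/3}$.

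If this gap has length $\Delta$, the expansion shows that $x_i$ is also nearest in arc length, unless $\theta$ is within $C\Delta^2$ of the midpoint. Let $\mathcal S$ be the union of these exceptional intervals. Rotation invariance gives $\mathbb P(\theta\in\mathcal S)\le C\,\mathbb E\sum\Delta^2\le C/N$.

*The coefficients.* For neighbours $j$ of $i$, let $u_j=\theta_j-\theta_i$ be the signed arc length. Put $b_i=\sum_jq_{ij}u_j$ and $a_i=\sum_jq_{ij}u_j^2$, and note that $|b_i|\le C/\epsilon$. With the frame evaluated at $\theta$, Taylor's formula gives

$$\mathbf t\cdot(x_j-x_i)=u_j+O(\epsilon^3),\qquad\mathbf n_a\cdot(x_j-x_i)=\kappa_a\big(\tfrac12u_j^2+(\theta_i-\theta)u_j\big)+O(\epsilon^3).$$

Consequently

$$\mathbf t\cdot\ell_i=b_i+O(\epsilon),\qquad\mathbf n_a\cdot\ell_i=\tfrac12\kappa_aa_i+O(\zeta),$$

$$\mathbf t^\top\Gamma_i\mathbf t=a_i+O(\epsilon^2),\qquad\mathbf t^\top\Gamma_i\mathbf n_a=O(\epsilon),\qquad\mathbf n_a^\top\Gamma_i\mathbf n_{a'}=O(\epsilon^2).$$

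Chord and arc length differ by $O(\epsilon^3)$ on edges. Let $n_i$ count the samples with $\epsilon<|u_j|\le\epsilon+C\epsilon^3$. Replacing $\omega_{ij}$ by $\eta(|u_j|/\epsilon)$ changes the sums $k^{-1}\sum_j\omega_{ij}(u_j/\epsilon)^r$, for $r=0,1,2$, by $O(\epsilon^2+n_i/k)$. By Eqs. (5) and (6),

$$a_i=1+O(\zeta),\qquad\big|2b_i/a_i-\epsilon^{-1}F(\theta_i/\epsilon)\big|\le C\big(\epsilon+n_i/(k\epsilon)\big).$$

Thus the noise across each Voronoi wall is nonzero, and the region considered lies in $\mathcal O$.

*Itô's formula.* Eq. (11) now gives the stated bounds for $\alpha$ and $\nu$, together with $2\beta/\alpha=2gb_i/a_i+O(\sqrt\zeta)$. We may take

$$\varrho(\theta)=C\Big(\sqrt\zeta+\frac{n(\theta)}{k\epsilon}+\frac{\mathbf 1_{\mathcal S}(\theta)}\epsilon\Big),$$

where $n(\theta)$ is the value of $n_i$ at the sample nearest to $\theta$ in arc length. Given that sample, the others are uniform outside an arc, and on $\mathcal E$ this arc is short. Hence $\mathbb E[n(\theta);\mathcal E]\le CN\epsilon^3$, and $\mathbb E[\varrho(\theta);\mathcal E]\le C(\sqrt\zeta+\epsilon+1/k)$.

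Finally, the inequalities of Doob and Gronwall bound the conditional mean of $\sup_{t\le T\wedge\tau}|\nu_t|^2$ by $C\zeta^2$. This proves the last assertion. ∎

### B.2 Test functions

Let

$$K(\theta)=\int_0^\theta\kappa\,d\Phi_N=\kappa(\theta)\Phi_N(\theta)-\int_0^\theta\kappa'\Phi_N,\qquad\Lambda=1+\sup_I|K|.$$

Then $\Lambda\le1+C_L\sup_I|\Phi_N|$.

**Lemma 3.** *Let $\psi$ be continuous and piecewise $C^1$ on a subinterval of $I$ containing $\theta_*$. Suppose that $\psi$ does not change sign on either side of $\theta_*$. For a sufficiently large constant $C_0$, define*

$$\mathcal R(\theta,\nu)=\exp\Big(-\Phi_N(\theta)+\nu\cdot K(\theta)-\int_{\theta_*}^\theta\operatorname{sgn}(\psi)\,(\varrho+C_0\epsilon\Lambda)\Big),\qquad U(\theta,\nu)=\int_{\theta_*}^\theta\psi(r)\,\mathcal R(r,\nu)\,dr.$$

*On $\mathcal E$, before $\tau$ and while $\theta_t$ is in the subinterval, the drift of $U(\theta_t,\nu_t)$ is at most*

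$$\tfrac12\alpha\,\psi'\mathcal R+C\big(\sqrt\zeta\,\Lambda+\epsilon^2\Lambda^2\big)|U|.$$

*Proof.* The function $U$ is $C^1$. Its second derivatives are bounded, and continuous except at finitely many values of $\theta$. The process spends no time at these values because $\alpha\ge\frac12$, so Itô's formula applies by mollification. We have $U_\theta=\psi\mathcal R$ and

$$U_{\theta\theta}=\psi'\mathcal R-g\Phi_N'U_\theta-(\varrho+C_0\epsilon\Lambda)|U_\theta|.$$

By Lemma 2,

$$\tfrac12\alpha U_{\theta\theta}+\beta U_\theta\le\tfrac12\alpha\big(\psi'\mathcal R-C_0\epsilon\Lambda|U_\theta|\big).$$

The negative term absorbs the mixed Itô term, since $|U_{\theta\nu}|\le\Lambda|U_\theta|$. The sign condition gives $|U_\nu|\le\Lambda|U|$ and $|U_{\nu\nu}|\le\Lambda^2|U|$, which bound the remaining terms. ∎

By Theorem 2, Lemma 2 and Skorokhod's representation theorem, we may couple the samples for different $N$ so that three things hold almost surely: the convergence in Theorem 2, the event $\mathcal E$ for all large $N$, and $\int_I\varrho\to0$. We fix such a realization. All probabilities below refer to the driving noise.

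### B.3 The regimes (i) and (ii)

Here $I=[-L,L]$, the quantity $\Lambda$ is bounded, and $\Phi_N$ converges uniformly on $I$ to the extension $\Phi$ of $\sigma\lambda_\infty V|_{[0,1]}$. Case (i) is $\lambda_\infty=0$. Let $s$ be the scale function in Eq. (2).

Apply Lemma 3 with $\theta_*=0$ and $\psi=\pm1$, and call the resulting functions $U_\pm$. Uniformly on $I\times\{|\nu|\le\sqrt\zeta\}$, we have $U_\pm\to\pm s$ and $\partial_\theta U_\pm\to\pm s'$, while $\partial_\nu U_\pm$ stays bounded.

Both $U_+$ and $U_-$ have drift at most $o(1)$. Their sum tends to zero uniformly, and so does the quadratic variation of its martingale part. Hence the sum of the two integrated drifts tends to zero in probability, uniformly on $[0,T\wedge\tau]$. Each is bounded above by $o(1)$, so each tends to zero. Therefore

$$s(\theta_{t\wedge\tau})=\mathcal M_t+o_{\mathbb P}(1),\qquad\langle\mathcal M\rangle_t=\int_0^{t\wedge\tau}s'(\theta_r)^2\,dr+o(1),$$

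uniformly for $t\le T$, where $\mathcal M$ is the martingale part of $U_+$.

These martingales have bounded quadratic variation rates and are thus tight. By Lemma 2, stopping through $\nu$ has vanishing probability. Every limit of $s(\theta_{\cdot\wedge\tau})$ therefore solves the martingale problem for $Y$ in Eq. (2) until it leaves $(s(-L),s(L))$. That problem is well posed and its solution does not explode. Letting $L\to\infty$ gives $\theta\Rightarrow\Theta^\Phi$. Since $|X_t-\gamma(\theta_t)|=|\nu_t|\to0$ uniformly in probability, (i) and (ii) follow.

### B.4 The regime (iii)

Now $-\Phi_N(w\,\cdot)/H\to V$ uniformly on $[-L,L]$. We may assume that the valley $[p,q]$ of Section 3.2 lies in $(-L,L)$, since the probability of this tends to one as $L\to\infty$. Put $y_t=\theta_t/w$. Processes are stopped at $\tau$, and stopping through $\nu$ again has vanishing probability.

We have $\Lambda=O(H)$, $\epsilon H\to0$ and $w^{-2}=e^{H+o(H)}$. Apply Lemma 3 with $\theta_*=w\mathsf m$ and $\psi(\theta)=w^{-1}\varphi(\theta/w)$, where $(y-\mathsf m)\varphi(y)\ge0$. It gives

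$$U=\int_{\mathsf m}^y\varphi(r)\,e^{HV(r)+o(H)}\,dr\ge0,\qquad\operatorname{drift}(U)\le\varphi'(y)\,e^{H(1+V(y))+o(H)}+o(H)\,U,\tag{12}$$

with all error terms uniform. We make three choices of $\varphi$. Below, $c>0$ may depend on $V$ but not on $N$.

**The process does not exit before reaching the bottom.** Suppose $\mathsf m>0$, the other case being symmetric. Take $\varphi=-1$ on $[p,\mathsf m]$. Then $e^{-o(H)t}U$ is a supermartingale until $y_t$ reaches $p$ or $\mathsf m$. Since $y_0\to0$, the initial value of $U$ is at most $\exp(H\max_{[0,\mathsf m]}V+o(H))$. Its value at $p$ is at least $\exp(HV(p)-o(H))$. By (V1), the probability of reaching $p$ before $\mathsf m$ and before time $T$ is at most $e^{-cH}$.

**The process does not exit after reaching the bottom.** Take $\varphi(y)=\int_{\mathsf m}^ye^{-H(1+V)}$. Then $U=0$ at $\mathsf m$, and its drift is at most $e^{o(H)}+o(H)U$. Start at the hitting time of $\mathsf m$, and stop on leaving $(p,q)$ or after a further time $T$. By Gronwall's inequality, the stopped value of $U$ has mean at most $e^{o(H)}$. By (V2), $U\ge e^{cH}$ at $p$ and at $q$, so the probability of exit tends to zero.

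Thus $y_t\in(p,q)$ for all $t\le T$, with probability tending to one. This proves the tightness claim. Since $w\to0$ and $\nu\to0$, it also proves $\sup_{t\le T}|X_t-\gamma(0)|\to0$.

**The process concentrates at the bottom.** Fix a small $\delta>0$. By (V1), there is $\delta'\in(0,\delta)$ with

$$\max_{|y-\mathsf m|\le\delta'}V(y)<\min_{r\in[p,q],\ |r-\mathsf m|\ge\delta}V(r).$$

Define

$$\varphi(y)=\min\Big(1,\frac{|y-\mathsf m|}{\delta'}\Big)\times\begin{cases}\displaystyle\int_{\max(y,\mathsf m+\delta)}^qe^{-H(1+V)},&y\ge\mathsf m,\\[3mm]\displaystyle-\int_p^{\min(y,\mathsf m-\delta)}e^{-H(1+V)},&y<\mathsf m.\end{cases}$$

By (V3), $0\le U\le e^{-cH}$ on $[p,q]$. The first term of the drift bound in Eq. (12) is:

- at most $-e^{-o(H)}$ for $|y-\mathsf m|>\delta$;
- zero for $\delta'<|y-\mathsf m|<\delta$;
- at most $e^{-cH}$ for $|y-\mathsf m|<\delta'$, by the choice of $\delta'$.

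Let $\tau'$ be the minimum of $T$, $\tau$ and the exit time from $(p,q)$. Taking expectations in Itô's formula gives

$$\mathbb E\int_0^{\tau'}\mathbf 1\{|y_t-\mathsf m|>\delta\}\,dt\le e^{-cH+o(H)}\to0.$$

Since $\mathbb P(\tau'=T)\to1$ and $\delta$ is arbitrary, the occupation measure converges to $\delta_{\mathsf m}$. ∎

## C Proofs of the propositions

### C.1 Proof of Proposition 1

For $z_1+z_2+z_3=0$, let

$$S=\hat\phi_1(z_1)\hat\phi_2(z_2)\hat\phi_2(z_3)+\hat\phi_2(z_1)\hat\phi_1(z_2)\hat\phi_2(z_3)+\hat\phi_2(z_1)\hat\phi_2(z_2)\hat\phi_1(z_3),$$

where hats denote Fourier transforms. Expanding $|S|^2$ gives three diagonal and six off-diagonal terms. By Plancherel's formula,

$$\frac1{(2\pi)^2}\iint|S|^2\,dz_1\,dz_2=3\int c_{22}\big(c_{11}c_{22}-2c_{12}^2\big).$$

Suppose this vanishes. Since $\hat\phi_2(0)=1$, the odd function $\hat\phi_1/\hat\phi_2$ is continuous near $0$. It is additive there because $S=0$, and hence linear. By analyticity, $\phi_1$ is a constant multiple of the distributional derivative $\phi_2'$. Testing against $u$ shows that $\phi_2'=-\phi_1$. Then $\phi_2$ is nonincreasing on $(0,\infty)$. But $\phi_2(0+)=0$ and $\phi_2\ge0$, so $\phi_2=0$, a contradiction.

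For $\eta=\frac32\mathbf 1_{[0,1]}$ and $x=2r\in[0,2]$, direct integration gives

$$c_{11}=\tfrac32(1-3r+2r^3),\qquad c_{22}=\tfrac3{10}(3-15r+20r^2-8r^5),\qquad c_{12}=-r\,c_{11}.$$

The integral in Eq. (3) is therefore

$$\frac{27}{50}\int_0^1(1-3r+2r^3)(3-15r+20r^2-8r^5)(3-15r+10r^2+30r^3-28r^5)\,dr=\frac{27}{50}\cdot\frac5{28}=\frac{27}{280}.$$

Hence $\sigma^2=\frac92+\frac{27}{35}$. ∎

### C.2 Proof of Proposition 2

When $k/\log N\to\infty$, Eq. (5) holds on the whole curve with $o(1)$ on the right, with probability tending to one. As in Lemma 2, we then have $a_i\to1$, $\epsilon b_i\to0$ and $\mu_i/k\to c_\eta$, uniformly in $i$. The walk is reversible with invariant law $\pi_i\propto\mu_i$, which converges to the uniform law.

The arc-length displacement of the walk is a martingale plus the time integral of $b$. The martingale has jumps of size $O(\epsilon)$ and variance rate $a_i\to1$, so it converges to Brownian motion.

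Let $\mathcal D(f)=\frac12\sum_{i,j}\pi_iq_{ij}(f_j-f_i)^2$. The Kipnis–Varadhan inequality [20, Chapter 2] bounds the mean square of the supremum on $[0,T]$ of the integrated drift by

$$CT\sup_f\frac{\langle b,f\rangle_\pi^2}{\mathcal D(f)}.$$

It suffices to show that this supremum tends to zero.

Divide the curve into equal arcs whose length is a small constant multiple of $\epsilon$, up to rounding. Samples in equal or adjacent arcs then have weight at least $\eta(0)/2$. Let $\bar f$ interpolate linearly the averages of $f$ over these arcs. Jensen's inequality gives

$$\int_0^1\bar f'^{\,2}+\epsilon^{-2}\|f-\bar f\|_\pi^2\le C\,\mathcal D(f).$$

Since $\epsilon b_i\to0$, we get $\langle b,f-\bar f\rangle_\pi=o(1)\,\mathcal D(f)^{1/2}$. By reversibility,

$$\langle b,\bar f\rangle_\pi=-\int_0^1\mathcal J\bar f',\qquad\mathcal J(\theta)=\sum_{\theta_i\le\theta<\theta_j}\pi_iq_{ij}(\theta_j-\theta_i),$$

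where the sum runs over the edges that cross $\theta$. The count estimate gives $\mathcal J\to\int_0^1u^2\eta(u)\,du=\frac12$ uniformly. As $\int_0^1\bar f'=0$, this term is also $o(1)\,\mathcal D(f)^{1/2}$. ∎
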